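# A Mean-Field Correction to the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism selects a near-optimal solution while revealing little about the weights being optimized. Suppose that solutions are sets of at most $m$ out of $d$ elements, and that one individual can change every weight by one. The error of the mechanism then grows as $m^2$. The better rate $m^{3/2}$ is known for special families, such as top-$m$ selection and spanning trees. We show that under KL privacy every family admits error $O(m^{3/2}\ln(ed/m))$, by a correction that charges each element according to its own probability of being selected. A matching lower bound holds even under total variation stability. We extend the upper bound to nonlinear objectives, again replacing the logarithm of the number of candidates by its square root. Finally, we describe where the uncorrected mechanism remains preferable. In particular, our bounds for $(\varepsilon,\delta)$-differential privacy are polynomial in $1/\delta$, and leave the case of very small $\delta$ open.

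## 1 Introduction

Many learning and inference tasks end by choosing a discrete structure, such as a feature set, a ranking, a matching or a path, whose total weight under the data is large. Formally, a public family $\mathcal X\subseteq\{0,1\}^d$ contains $N$ solutions, each with at most $m$ ones. The data determine weights $\theta\in\mathbb R^d$, and we seek $x\in\mathcal X$ with large $\theta\cdot x$. When the weights are counts over individuals, one individual can move all $d$ of them by one. We ask how much optimality must be given up if the distribution of the output is to be insensitive to such a change.

Two methods apply to every family. The *exponential mechanism* (McSherry & Talwar, 2007) samples from a Gibbs distribution and has error of order $m^2$, up to logarithms. *Gaussian input perturbation* has error of order $m\sqrt d$. For top-$m$ selection and spanning trees, the error can be reduced to $m^{3/2}$. The proofs build the solution from $m$ greedy choices and compose their privacy losses, which is not possible for a general family.

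We show that the rate $m^{3/2}$ needs no structure at all when privacy is measured by Kullback–Leibler (KL) divergence. The obstacle for the exponential mechanism is that a small change of weights can move probability between two groups of solutions that use very different elements. We add a term that resists changes in the element marginals. This prevents such moves at little cost in the objective.

We make the following contributions:

1. An explicit $\rho$-KL-private mechanism with error at most $m\sqrt{\ln(ed/m)\ln N/\rho}\le m^{3/2}\ln(ed/m)/\sqrt\rho$ on every family (Section 2).
2. A lower bound that matches this rate up to a constant, even for mechanisms that are only stable in total variation (Section 3).
3. The same upper bound, up to a constant, for arbitrary Lipschitz objectives (Section 4).

**Background and Related work.** Sealfon (2016) introduced graph problems with public structure and private weights. For the neighboring relation used here, Hladík & Tětek (2024) studied spanning trees under pure differential privacy. Pagh et al. (2025) obtained the rate $m^{3/2}$ for spanning trees under approximate differential privacy, up to logarithms. Top-$m$ selection attains this rate with Gumbel noise (Durfee & Rogers, 2019), and Steinke & Ullman (2017) proved the corresponding lower bound by fingerprinting. Imola et al. (2026) gave reconstruction-based lower bounds for trees and matchings. We know of no earlier bound of order $m^{3/2}$ for general families, under any of the notions below.

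KL privacy was studied by Barber & Duchi (2014) and Cuff & Yu (2016). Bassily et al. (2016) showed that both KL stability and total variation stability imply generalization in adaptive data analysis. Stability to changes in weights is also the subject of work on Lipschitz soft-max functions (Epasto et al., 2020) and Lipschitz graph algorithms (Kumabe & Yoshida, 2023).

The entropy of the element marginals is the regularizer of Component Hedge (Koolen et al., 2010). In online learning it saves a factor $\sqrt m$ over exponential weights (Audibert et al., 2014). That analysis controls only the marginals, whereas privacy concerns the distribution of the whole solution. We show that adding the two entropies transfers the saving to the whole distribution.

Section 4 uses Markov type (Ball, 1992) and the forward–backward martingale method (Lyons & Zheng, 1988; Naor et al., 2006). A square-root logarithm also appears for a special nonlinear problem, the random partitioning of a finite subset of $L_p$ (Naor & Ren, 2025).

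## 2 Correcting the Exponential Mechanism

This section first shows why the exponential mechanism loses a factor $\sqrt m$. We then construct the corrected mechanism and compare it with existing ones.

**Notation.** Throughout, $1\le m\le d$, $N=|\mathcal X|\ge2$ and $\ell:=\ln(ed/m)$. For a family of sets of size at most $m$ we have $\ln N\le m\ell$. We write $H$ for Shannon entropy, $\mathrm{TV}$ for total variation distance, and
$$J(p,q):=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\sum_x\big(p(x)-q(x)\big)\ln\frac{p(x)}{q(x)}.$$
Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and hence $\mathrm{TV}\le\sqrt J/2$.

A *mechanism* assigns a distribution $p_\theta$ on $\mathcal X$ to each $\theta\in\mathbb R^d$. Its *error* is
$$\sup_\theta\Big(\max_{x\in\mathcal X}\theta\cdot x-\mathbb E_{X\sim p_\theta}[\theta\cdot X]\Big).$$
Inputs are *neighbors* if $\|\theta-\theta'\|_\infty\le1$. We consider three requirements, each imposed on all pairs of neighbors:

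- *$\rho$-KL privacy:* $\mathrm{KL}(p_\theta\|p_{\theta'})\le\rho$.
- *$\tau$-stability:* $\mathrm{TV}(p_\theta,p_{\theta'})\le\tau$.
- *$(\varepsilon,\delta)$-differential privacy:* $p_\theta(A)\le e^\varepsilon p_{\theta'}(A)+\delta$ for all $A\subseteq\mathcal X$.

Stability is the weakest of the three. KL privacy implies it with $\tau=\sqrt{\rho/2}$, and differential privacy implies it with $\tau=\varepsilon+\delta$.

### 2.1 The Exponential Mechanism

The exponential mechanism with parameter $\eta>0$ is $p_\theta(x)\propto e^{\eta\,\theta\cdot x}$. Its error is at most $(\ln N)/\eta$. The following example shows that no value of $\eta$ gives the rate $m^{3/2}$.

**Example 1.** A solution picks one element from each of $k$ groups of size $K\ge3$, together with one of two further disjoint blocks of size $k$. Thus $m=2k$.

Compare $\theta=0$ with the input that is $+1$ on one block, $-1$ on the other and $0$ elsewhere. The total variation distance is $\frac12\tanh(\eta k)$. So $\tau$-stability with $\tau\le1/12$ forces $\eta\le3\tau/k$.

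Now give one element of each group weight $\ln(K-1)/\eta$, and all other elements weight $0$. Each heavy element is missed with probability $1/2$. The error is therefore at least $k^2\ln(K-1)/(6\tau)$. ∎

The choice of block is sensitive but has little entropy. The other choices have much entropy but little sensitivity. A single temperature cannot suit both.

### 2.2 Constructing the Corrected Mechanism

For a distribution $p$ on $\mathcal X$, let $\mu(p):=\mathbb E_{X\sim p}[X]$ be its vector of marginals. Define
$$G(\mu):=\sum_i\mu_i\ln(e/\mu_i),$$
where zero marginals contribute $0$. With $s=\sum_i\mu_i\le m$, concavity gives
$$0\le G(\mu)\le s\ln(ed/s)\le m\ell. \tag{1}$$
In the rest of this subsection we omit coordinates that no solution uses.

**Definition 2.** Given $a,b>0$, the *corrected mechanism* outputs a sample from the distribution $p_\theta$ that maximizes
$$\Phi_\theta(p):=\theta\cdot\mu(p)+aH(p)+bG(\mu(p)).$$

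Setting $b=0$ recovers the exponential mechanism. For $b>0$ the maximizer is still a Gibbs distribution, with weights adjusted by its own marginals.

**Lemma 3.** *The maximizer is unique and has full support. With $\mu=\mu(p_\theta)$, there is a constant $C_\theta$ such that*
$$a\ln p_\theta(x)=\sum_i x_i(\theta_i-b\ln\mu_i)-C_\theta\qquad\text{for all }x\in\mathcal X. \tag{2}$$

*Proof.* The function $\Phi_\theta$ is continuous and strictly concave on the simplex, so it has a unique maximizer. Suppose that $p(x)=0$ for some $x$, and mix $p$ with a small weight $t$ of the uniform distribution. This raises $H$ by $\Omega(t\ln(1/t))$. By concavity it lowers the other terms by at most $O(t)$. Hence the maximizer is interior. Since $\partial G/\partial\mu_i=-\ln\mu_i$, the first-order condition is (2). ∎

We can now prove the main upper bound.

**Theorem 4.** *Let $\rho>0$ and $R:=m\sqrt{\ell\ln N/\rho}$. Set $a=R/(2\ln N)$ and $b=R/(2m\ell)$. The corrected mechanism has error at most $R\le m^{3/2}\ell/\sqrt\rho$, and for all $\theta,\theta'\in\mathbb R^d$,*
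$$J(p_\theta,p_{\theta'})\le\rho\,\|\theta-\theta'\|_\infty^2 .$$
*In particular, it is $\rho$-KL-private.*

*Proof.* Comparing $p_\theta$ with a point mass on an optimal solution gives $\Phi_\theta(p_\theta)\ge\max_x\theta\cdot x$. By (1), the error is at most $a\ln N+bm\ell=R$.

Let $\mu,\mu'$ be the marginals of $p_\theta,p_{\theta'}$. Subtract the two instances of (2), multiply by $p_\theta(x)-p_{\theta'}(x)$ and sum over $x$. The constants cancel, leaving
$$aJ(p_\theta,p_{\theta'})+b\sum_i(\mu_i-\mu_i')\ln\frac{\mu_i}{\mu_i'}=(\theta-\theta')\cdot(\mu-\mu'). \tag{3}$$

Put $z=\|\mu-\mu'\|_1$ and $r=\|\theta-\theta'\|_\infty$. The logarithmic mean is at most the arithmetic mean. Together with Cauchy–Schwarz, this gives
$$\sum_i(\mu_i-\mu_i')\ln\frac{\mu_i}{\mu_i'}\ \ge\ \sum_i\frac{2(\mu_i-\mu_i')^2}{\mu_i+\mu_i'}\ \ge\ \frac{2z^2}{\sum_i(\mu_i+\mu_i')}\ \ge\ \frac{z^2}{m}.$$
Substituting into (3),
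$$aJ(p_\theta,p_{\theta'})\le rz-\frac{bz^2}{m}\le\frac{mr^2}{4b}.$$
Since $ab=m/(4\rho)$, the claim follows. ∎

**Corollary 5.** *For $\varepsilon\ge0$ and $\delta>0$, every family has an $(\varepsilon,\delta)$-differentially private mechanism with error at most*
$$m\sqrt{\frac{\ell\ln N}{\max\{\varepsilon\delta,\,4\delta^2\}}}.$$

*Proof.* For any distributions $p,q$ and any event $A$,
$$p(A)-e^\varepsilon q(A)\le\sum_{x:\,p(x)>e^\varepsilon q(x)}\big(p(x)-q(x)\big).$$
The right side is at most $\mathrm{TV}(p,q)\le\sqrt J/2$. If $\varepsilon>0$ it is also at most $J/\varepsilon$, because every summand of $J$ is nonnegative. Apply Theorem 4 with $\rho=\max\{\varepsilon\delta,4\delta^2\}$. ∎

### 2.3 Comparing Mechanisms

Table 1 lists the guarantees available for every family. For the exponential mechanism, Hoeffding's lemma gives $\mathrm{KL}\le\eta^2m^2/2$. Gaussian noise of variance $\sigma^2$ gives $\mathrm{KL}\le d/(2\sigma^2)$ and error at most $\sigma\sqrt{2m\ln N}$.

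*Table 1. Error bounds under $\rho$-KL privacy, in units of $1/\sqrt\rho$.*

| Mechanism | In terms of $N$ | Worst case over families |
|---|---|---|
| Exponential | $m\ln N/\sqrt2$ | $m^2\ell/\sqrt2$ |
| Gaussian input perturbation | $\sqrt{dm\ln N}$ | $m\sqrt{d\ell}$ |
| Corrected | $m\sqrt{\ell\ln N}$ | $m^{3/2}\ell$ |

Our bound is the Gaussian one with the dimension $d$ replaced by $m\ln(ed/m)\le d$.

### 2.4 Sharing the Noise

A distribution $p$ can be sampled as $\arg\min_x E_x/p(x)$, where the $E_x$ are independent standard exponential variables. This is the exponential-clock form of the Gumbel trick (Maddison, 2016; Balog et al., 2017). Reusing the clocks for two distributions gives a well-known form of correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007). It turns Theorem 4 into a *replicable* algorithm in the sense of Impagliazzo et al. (2022).

**Corollary 6.** *Let $\alpha,\zeta\in(0,1]$ and $n\ge\ell\ln N\ln(2d)/(\alpha\zeta)^2$. There is an algorithm that takes $n$ i.i.d. vectors in $[0,1]^d$ with unknown mean $\theta$ and has expected error at most $2\alpha m$ for $\theta$. Two runs on independent samples, with shared randomness, return the same solution with probability at least $1-\zeta$.*

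The proof is in Appendix A. The sample size is linear in $\ln N$, whereas the generic bound for finite classes is quadratic (Bun et al., 2023).

## 3 Lower Bounds

Theorem 4 is already tight for independent choices. Let $\mathcal X(k,K,r)$ be the family with $k$ groups of $K$ options each, where every option is a separate block of $r$ coordinates and a solution picks one option per group. Here $m=kr$, $d=kKr$ and $N=K^k$.

**Proposition 7.** *Let $K\ge81$ and $0<\tau\le1/12$. Every $\tau$-stable mechanism for $\mathcal X(k,K,r)$ has error at least*
$$\frac{rk^{3/2}\ln K}{600\,\tau}=\frac{m\sqrt{\ln(d/m)\ln N}}{600\,\tau}.$$

*Proof.* (Sketch.) Let each weight follow a stationary reversible random walk with a small drift towards zero. An accurate mechanism mostly selects positive weights, and these tend to fall at the next step. Its output therefore indicates which of two consecutive inputs it was given. Appendix B has the full proof. ∎

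The argument follows the pattern of fingerprinting (Steinke & Ullman, 2017). It uses a bounded test statistic, which lets it apply to total variation stability. Combining the two bounds determines the optimal worst-case error.

**Theorem 8.** *Let $d\ge81$ and $1\le m\le d$. The optimal error for the hardest family of sets of size at most $m$ is:*

- *$\Theta\big(m^{3/2}\ln(ed/m)/\sqrt\rho\big)$ under $\rho$-KL privacy, for $0<\rho\le1/72$;*
- *$\Theta\big(m^{3/2}\ln(ed/m)/\tau\big)$ under $\tau$-stability, for $0<\tau\le1/12$.*

*The implied constants are absolute.*

*Proof.* The upper bounds follow from Theorem 4, with $\rho=4\tau^2$ in the second case.

For the lower bounds, take $k=\min\{m,\lfloor d/81\rfloor\}$, $K=\lfloor d/k\rfloor$ and $r=1$, leaving any remaining coordinates unused. Then $k\ge m/162$ and $K\ge\max\{81,d/(2m)\}$, so $\ln K\ge\ell/2$. Apply Proposition 7, with $\tau=\sqrt{\rho/2}$ in the first case. ∎

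## 4 Nonlinear Objectives

Identity (3) depends on linearity of the objective, but the rate does not. Let $\|v\|_{(m)}$ be the sum of the $m$ largest absolute values of the entries of $v$. In this section $\mathcal X$ is any set of $N$ candidates, with scores $f_x:\mathbb R^d\to\mathbb R$ satisfying
$$|f_x(\theta)-f_x(\theta')|\le\|\theta-\theta'\|_{(m)}. \tag{4}$$
Error is defined as before, with $f_x(\theta)$ in place of $\theta\cdot x$.

The linear scores of Section 2 satisfy (4), and so do maxima and minima of them. The case $m=1$ covers every score that is $1$-Lipschitz in $\ell_\infty$, including bottleneck values and quantiles.

**Theorem 9.** *Under (4), for every $\rho>0$ there is a mechanism with error at most $12m\sqrt{\ell\ln N/\rho}$ such that $J(p_\theta,p_{\theta'})\le\rho$ for all neighbors.*

*Proof.* (Sketch.) By convex duality, it suffices to meet the constraints on average, under any weighting of the inputs and neighboring pairs. The weighting defines a reversible random walk on inputs. Run this walk from $\theta$ for time at most $T$, and return the best candidate at its endpoint.

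The entropy of the output grows at a rate proportional to the average of $J$, and it never exceeds $\ln N$. So at some time the average of $J$ is $O(\ln N/T)$. Reversibility limits the expected displacement, and hence the error, to $O(m\sqrt{T\ell})$. Appendix C has the full proof. ∎

In particular, if $N$ scores are $1$-Lipschitz functions of $d$ counts, selection is possible with error $O(\sqrt{\ln(ed)\ln N/\rho})$. The exponential mechanism guarantees only $O(\ln N/\sqrt\rho)$. Dividing the scores in Proposition 7 by $m$ shows that the square root cannot be improved in general.

## 5 Advantages of the Exponential Mechanism

The smaller error of the corrected mechanism comes with two limitations.

First, the exponential mechanism bounds the privacy loss $\ln(p_\theta(x)/p_{\theta'}(x))$ for every output, while Theorems 4 and 9 bound only its expectation. For this reason, Corollary 5 matches the lower bound in the worst case when $\delta=\Omega(\varepsilon)$, but exceeds it by a factor of order $\sqrt{\varepsilon/\delta}$ for smaller $\delta$. It improves on the exponential mechanism's bound $O(m\ln N/\varepsilon)$ only when $\delta\gg\varepsilon\ell/\ln N$. **We have not proved the rate $m^{3/2}$ with polylogarithmic dependence on $1/\delta$.** On top-$m$ selection and spanning trees, the specialized algorithms cited earlier keep this stronger guarantee.

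Second, the correction has to be computed. The vector $u=-b\ln\mu$ in (2) is the unique minimizer of the strictly convex function
$$u\mapsto a\ln\sum_{x\in\mathcal X}e^{(\theta+u)\cdot x/a}+b\sum_i e^{-u_i/b},$$
since (2) says that the gradient vanishes there. This problem has at most $d$ variables, but each gradient requires the marginals of a Gibbs distribution on $\mathcal X$. These are available by dynamic programming for paths in acyclic graphs, for example, but are intractable for arbitrary families. Theorem 9 is an existence result.

## 6 Discussion

We determined the optimal worst-case error of combinatorial optimization under KL privacy and under total variation stability. Up to a constant, no family of sets of size at most $m$ is harder than a product of at most $m$ independent selections. The optimal mechanism is a Gibbs distribution with a correction to each element's weight, and the same rate holds for nonlinear objectives.

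The main question left open is whether the privacy loss can also be given light tails at this rate. A negative answer would need new lower-bound techniques. By Theorem 4, no argument that uses only the KL divergence between outputs on neighboring inputs can exceed the rate $m^{3/2}\ln(ed/m)$.

---

# APPENDIX: A Mean-Field Correction to the Exponential Mechanism

This appendix contains the proofs deferred from the main text and the lemmas they use.

## A Shared noise

**Lemma 10.** *Let $p,q$ have full support, and let $E_x$ be independent standard exponential variables. Put $X=\arg\min_xE_x/p(x)$ and $X'=\arg\min_xE_x/q(x)$. Then $\mathbb P[X\ne X']\le2\,\mathrm{TV}(p,q)$.*

*Proof.* This is standard. Fix $x$ and let $c_y=\max\{p(y)/p(x),\,q(y)/q(x)\}$, so that $c_x=1$. Up to a null event, $X=X'=x$ exactly when $E_y>c_yE_x$ for all $y\ne x$. This has probability
$$\frac1{\sum_yc_y}\ge\frac{\min\{p(x),q(x)\}}{\sum_y\max\{p(y),q(y)\}}.$$
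Summing over $x$ gives $\mathbb P[X=X']\ge(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎

*Proof of Corollary 6.* Apply Theorem 4 to the sample mean $\hat\theta$ with $\rho=\ell\ln N/\alpha^2$, so that $R=\alpha m$. Sample the output using shared clocks. Let $\hat\theta'$ be the mean of an independent sample. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\|\hat\theta-\theta\|_\infty\le\sqrt{\frac{\ln(2d)}{2n}}\le\alpha,\qquad\mathbb E\|\hat\theta-\hat\theta'\|_\infty\le\sqrt{\frac{\ln(2d)}{n}}.$$
By Lemma 10 and Theorem 4, the two runs disagree with probability at most $\sqrt\rho\;\mathbb E\|\hat\theta-\hat\theta'\|_\infty\le\zeta$.

If $x^*$ is optimal for $\theta$, then
$$\theta\cdot(x^*-X)=(\theta-\hat\theta)\cdot x^*+\hat\theta\cdot(x^*-X)+(\hat\theta-\theta)\cdot X.$$
The first term has mean zero, and each of the other two has mean at most $\alpha m$. ∎

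## B The lower bound

**Proposition 7.** *Let $K\ge81$ and $0<\tau\le1/12$. Every $\tau$-stable mechanism for $\mathcal X(k,K,r)$ has error at least $rk^{3/2}\ln K/(600\tau)$.*

*Proof.* Giving all coordinates in a block the same weight preserves the neighboring relation and multiplies all scores by $r$. So we may assume $r=1$. Set
$$\beta=\frac{6\tau}{\sqrt k}\le\frac12,\qquad\lambda=\frac{1-\beta}{1+\beta},\qquad h=\Big\lceil\frac{\ln K}{5\beta}\Big\rceil.$$
Suppose for contradiction that the error is below the claimed bound. Then it is below $kh/20$.

*The inputs.* Consider the walk on $\mathbb Z$ that moves from $j$ to $j-1$ with probability $(1+\beta\operatorname{sgn}j)/2$, and to $j+1$ otherwise. Here $\operatorname{sgn}0=0$. The walk satisfies detailed balance for the distribution
$$\pi(0)=\frac\beta{1+\beta},\qquad\pi(\pm j)=\frac{\beta\lambda^{j-1}}{(1+\beta)^2}\quad(j\ge1).$$
Independently for each coordinate, draw $\theta_i\sim\pi$ and obtain $\theta_i'$ by one step of the walk. Then $\theta$ and $\theta'$ are neighbors, and $(\theta,\theta')$ has the same law as $(\theta',\theta)$. Given this pair, draw $X\sim p_\theta$ and $X'\sim p_{\theta'}$.

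*Most selected weights are positive.* For $\beta\le1/2$, convexity gives $\ln(1/\lambda)\le2\beta\ln3\le2.2\beta$. Therefore
$$\mathbb P[\theta_i\ge h]=\frac{\lambda^{h-1}}{2(1+\beta)}\ge\frac1{3\sqrt K}.$$
So the maximum of a given group is below $h$ with probability at most $e^{-\sqrt K/3}\le e^{-3}<1/20$.

Let $B$ be the number of groups in which $X$ selects an element with $\theta_i\le0$. Each such group whose maximum is at least $h$ contributes at least $h$ to the error. Thus $h(\mathbb E[B]-k/20)\le kh/20$, which gives
$$\mathbb E[B]\le k/10. \tag{5}$$

*A bounded test.* Let $t=1/\sqrt k$ and define $W(x):=\sin\big(t\,x\cdot(\theta-\theta')\big)$. Exchanging $\theta$ and $\theta'$ shows that $\mathbb E[W(X')]=-\mathbb E[W(X)]$. Since $|W|\le1$, stability applied conditionally on $(\theta,\theta')$ gives $\mathbb E[W(X)-W(X')]\le2\tau$. Hence
$$\mathbb E[W(X)]\le\tau. \tag{6}$$

*Evaluating the test.* Given $(\theta,X)$, the differences $\theta_i-\theta_i'$ are independent signs with means $\beta\operatorname{sgn}\theta_i$. Writing $\mathrm i=\sqrt{-1}$, we obtain
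$$\mathbb E[W(X)\mid\theta,X]=\operatorname{Im}\prod_{j:\,X_j=1}\big(\cos t+\mathrm i\,\beta\operatorname{sgn}(\theta_j)\sin t\big)=A\sin(S\omega).$$
Here $S=\sum_jX_j\operatorname{sgn}\theta_j$, $\omega=\arctan(\beta\tan t)$, and $A$ is the modulus of the product. It satisfies
$$1\ge A\ge(\cos t)^k\ge\Big(1-\frac1{2k}\Big)^k\ge\frac12.$$

Since $t\le1$ and $\beta t\le1/2$, we have $0.9\beta t\le\omega\le1.56\beta t$. Consequently $5.4\tau\le k\omega\le1$.

If $S\ge0$, then $A\sin(S\omega)\ge0.4S\omega$, because $\sin z\ge0.8z$ on $[0,1]$. If $S<0$, then $A\sin(S\omega)\ge S\omega$. In both cases, using $k-2B\le S\le k$,
$$A\sin(S\omega)\ge\omega(S-0.6k)\ge\omega(0.4k-2B).$$
Taking expectations and using (5) gives $\mathbb E[W(X)]\ge0.2k\omega\ge1.08\tau$. This contradicts (6). ∎

## C Nonlinear objectives

### C.1 Displacement of reversible walks

The following is a Markov type estimate. We prove it by the forward–backward decomposition of Lyons & Zheng (1988) and Naor et al. (2006).

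**Lemma 11.** *Let $Y_0,Y_1,\dots$ be a stationary reversible Markov chain on a finite subset of $\mathbb R^d$, with $\|Y_{j+1}-Y_j\|_\infty\le1$. Then $\mathbb E\|Y_n-Y_0\|_{(m)}\le3m\sqrt{n\ell}$ for all $n\ge0$.*

*Proof.* We may assume $n\ge1$. Let $D(y)=\mathbb E[Y_1-Y_0\mid Y_0=y]$, so that $\|D(y)\|_\infty\le1$. Define
$$M=\sum_{j=0}^{n-1}\big(Y_{j+1}-Y_j-D(Y_j)\big),\qquad M^*=\sum_{j=1}^{n}\big(Y_{j-1}-Y_j-D(Y_j)\big).$$
Subtracting,
$$2(Y_n-Y_0)=M-M^*+D(Y_0)-D(Y_n). \tag{7}$$
By reversibility, $M^*$ has the same law as $M$.

Each coordinate $M_i$ is a sum of $n$ martingale differences. Conditionally on the past, each difference lies in an interval of length $2$. Hoeffding's lemma gives $\mathbb E[e^{sM_i}]\le e^{s^2n/2}$ for all real $s$. For $s>0$, two applications of Jensen's inequality yield
$$\exp\Big(\frac sm\,\mathbb E\|M\|_{(m)}\Big)\le\frac1m\sum_{i=1}^d\mathbb E\big[e^{s|M_i|}\big]\le\frac{2d}{m}\,e^{s^2n/2}.$$
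Choosing $s=\sqrt{2\ell/n}$ gives $\mathbb E\|M\|_{(m)}\le m\sqrt{2n\ell}$. By (7) and $\ell\ge1$,
$$\mathbb E\|Y_n-Y_0\|_{(m)}\le m\sqrt{2n\ell}+m\le3m\sqrt{n\ell}.\qquad∎$$

### C.2 Meeting the constraints on average

Write $\operatorname{err}_\theta(q)=\max_xf_x(\theta)-\sum_xq(x)f_x(\theta)$ and $R'=12m\sqrt{\ell\ln N/\rho}$.

**Lemma 12.** *Let $\Theta\subset\mathbb R^d$ be finite. Let $w$ be a distribution on $\Theta$, and let $\nu$ be a distribution on ordered pairs of neighbors in $\Theta$. Under (4), there are distributions $(p_\theta)_{\theta\in\Theta}$ with*
$$\mathbb E_{\theta\sim w}\big[\operatorname{err}_\theta(p_\theta)\big]\le R',\qquad\mathbb E_{(\theta,\theta')\sim\nu}\big[J(p_\theta,p_{\theta'})\big]\le\rho.$$

*Proof.* Since $J$ is symmetric, we may assume that $\nu$ is symmetric. Let $\nu_1$ be its marginal and put $\pi=(w+\nu_1)/2$. Points outside the support of $\pi$ play no role.

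On the support of $\pi$, define $Q(\theta,\theta')=\nu(\theta,\theta')/(2\pi(\theta))$ for $\theta'\ne\theta$, and put the remaining mass of each row on the diagonal. This transition matrix is reversible for $\pi$, and it moves only between neighbors.

Let $(Z_t)$ be the continuous-time chain with generator $Q-I$. Fix a maximizer $x^*(\theta)$ of $f_x(\theta)$ for each $\theta$, and define
$$p^t_\theta(x):=\mathbb P\big[x^*(Z_t)=x\mid Z_0=\theta\big].$$
The backward equation reads $\partial_tp^t_\theta=\sum_{\theta'}Q(\theta,\theta')(p^t_{\theta'}-p^t_\theta)$.

*Privacy.* Let $\mathcal H(t)=\sum_\theta\pi(\theta)H(p^t_\theta)$. This function is continuous, with $\mathcal H(0)=0$ and $\mathcal H(t)\le\ln N$. For a fixed $x$ and a fixed communicating class, $p^t_\theta(x)$ is either identically zero or positive for all $t>0$ and all $\theta$ in the class. We may therefore differentiate for $t>0$, omitting the zero terms:
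$$\mathcal H'(t)=\frac12\sum_{\theta,\theta'}\nu(\theta,\theta')\sum_x\big(p^t_\theta(x)-p^t_{\theta'}(x)\big)\ln p^t_\theta(x)=\frac14\,\mathbb E_\nu\big[J(p^t_\theta,p^t_{\theta'})\big].$$
The last equality uses the symmetry of $\nu$. Put $T=4\ln N/\rho$. By the mean value theorem, some $t\in(0,T)$ has $\mathcal H'(t)\le\rho/4$. This gives the second inequality of the lemma for $p=p^t$.

*Error.* Start the chain from $\pi$. By (4), the candidate $x^*(Z_t)$ is within $2\|Z_t-Z_0\|_{(m)}$ of optimal at $Z_0$. The state $Z_t$ is reached by an independent Poisson$(t)$ number of steps of $Q$. Lemma 11 and Jensen's inequality therefore give
$$\mathbb E_{\theta\sim\pi}\big[\operatorname{err}_\theta(p^t_\theta)\big]\le6m\sqrt{t\ell}. \tag{8}$$

It remains to pass from $\pi$ to $w$ while keeping the constant. For this we use a sharper form of (8). Let $y=x^*(Z_0)$ and $y'=x^*(Z_t)$. The pair $(Z_0,Z_t)$ is exchangeable, so
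$$2\,\mathbb E\big[f_y(Z_0)-f_{y'}(Z_0)\big]=\mathbb E\big[f_y(Z_0)-f_y(Z_t)\big]+\mathbb E\big[f_{y'}(Z_t)-f_{y'}(Z_0)\big]\le2\,\mathbb E\|Z_t-Z_0\|_{(m)}.$$
Thus (8) holds with $3$ in place of $6$. Errors are nonnegative and $w\le2\pi$, so
$$\mathbb E_{\theta\sim w}\big[\operatorname{err}_\theta(p^t_\theta)\big]\le6m\sqrt{T\ell}=R'.\qquad∎$$

### C.3 From averages to all inputs

**Theorem 9.** *Under (4), there is a mechanism with error at most $R'$ such that $J(p_\theta,p_{\theta'})\le\rho$ for all neighbors.*

*Proof.* First fix a finite set $\Theta$, and let $\mathcal P$ be the compact convex set of all tables $p=(p_\theta)_{\theta\in\Theta}$. The requirements have the form $F_j(p)\le1$, where each $F_j$ is either $\operatorname{err}_\theta(p_\theta)/R'$ or $J(p_\theta,p_{\theta'})/\rho$. Each $F_j$ is convex and lower semicontinuous, and is finite on tables with full support. Hence
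$$\mathcal C=\{z:\ \text{some }p\in\mathcal P\text{ has }F_j(p)\le z_j\text{ for all }j\}$$
is nonempty, closed, convex, and closed under increasing any coordinate.

Suppose the all-ones vector is not in $\mathcal C$. Strict separation gives weights $c_j\ge0$ and a number $\kappa>0$ such that
$$\sum_jc_jF_j(p)\ge\sum_jc_j+\kappa\qquad\text{for all tables }p\text{ with full support.} \tag{9}$$
Normalize the weights of the error constraints to a distribution $w$, and those of the privacy constraints to a distribution $\nu$. If either group has total weight zero, choose its distribution arbitrarily.

Lemma 12 gives a table with $\sum_{j:\,c_j>0}c_jF_j(p)\le\sum_jc_j$. Mix it with a sufficiently small weight of the uniform table. The result has full support and, by convexity, violates (9). So all constraints on $\Theta$ can be met simultaneously.

Finally, the space of all mechanisms is a product of simplices indexed by $\mathbb R^d$, and is compact by Tychonoff's theorem. Each constraint defines a closed subset of this space. We have shown that any finitely many of these subsets have a common point, so all of them do. ∎
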